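# Distributed Experts with Bounded Server Memory: Optimal Communication and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

In the distributed experts problem, the loss of each of $n$ experts is split among $s$ servers, and a coordinator must reach average regret $\varepsilon$ over $T$ rounds while exchanging few bits with them. The best known protocols use about $n/\varepsilon^2$ bits. This is known to be necessary only when the memory $M$ of each server is very small. We determine how the optimal communication depends on $M$, up to polylogarithmic factors, for summed losses and an oblivious adversary. Firstly, once $M$ passes $n/(\varepsilon^2T)$, we reduce the communication to $\tilde O(n\sqrt s/\varepsilon+ns/(M\varepsilon))$. Secondly, we prove matching lower bounds. In particular, $\tilde\Omega(n\sqrt s/\varepsilon)$ bits remain necessary until $M$ is linear in $n$. Finally, at $M=\tilde\Theta(n)$ the optimal communication drops a second time, to $\tilde\Theta(ns)$. The characterization holds when $s\lesssim\varepsilon^{-2}$, $n\ge\max\{s,1/\varepsilon\}$ and $T\gtrsim\sqrt s/\varepsilon^2$.

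## 1 Introduction

The distributed experts problem (Jia et al., 2024) models online model selection when the data used to evaluate the models are stored on different machines. At each round $t\in[T]$, a coordinator plays an expert $i_t\in[n]$. Each server $j\in[s]$ then observes a nonnegative loss vector $\ell_{t,j}$, and the losses of the experts are $\ell_t=\sum_j\ell_{t,j}\in[0,1]^n$. The coordinator learns about these losses only by contacting the servers. Its goal is to keep the expectation of the regret
$$
R_T=\sum_{t=1}^T\ell_t(i_t)-\min_{i\in[n]}\sum_{t=1}^T\ell_t(i)
$$
below $\varepsilon T$ with as little communication as possible.

Jia et al. (2024) give a protocol that uses $\tilde O(n/\varepsilon^2)+O(Ts)$ bits. Woodruff and Zhou (2026) treat $\ell_p$ aggregation and, under their normalization of the losses, replace the second term by $\tilde O(s/\varepsilon^2)$. In both works, the servers forget each loss vector at the end of its round. Jia et al. also prove an $\Omega(n/\varepsilon^2)$ lower bound against oblivious adversaries, provided that each server has memory $M=O(n/(s\varepsilon^2T)+1)$. This condition becomes more restrictive as $s$ and $T$ grow, and their result does not cover servers with more memory. Hence we ask: *how much communication does the memory of a server save?*

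A server with memory can add up losses over a block of rounds and report only the sum. There are two obstacles to using this. Sums over blocks can vary widely between experts, which makes the coordinator's updates unstable. In addition, a server with $M\ll n$ can count for only a few experts at a time.

We first develop Sample-and-Chase, which addresses both obstacles. Its estimator has large variance only when the experts differ substantially on subintervals of a block. Such differences can be exploited by switching between two sampled experts, and the resulting gain cancels the variance term in the regret. With memory $\tilde O(\sqrt s+n/(\varepsilon^2T))$, the protocol uses $\tilde O(n\sqrt s/\varepsilon)$ bits.

We then show that further memory is of essentially no use until it is linear in $n$. The reason is that a server cannot remember which experts have already fallen behind. Once the servers can store this information, our second protocol, Track-and-Chase, reduces the cost again. For $s\lesssim\varepsilon^{-2}$, $n\ge\max\{s,1/\varepsilon\}$ and $T\gtrsim\sqrt s/\varepsilon^2$, we obtain the following picture, with polylogarithmic factors omitted.

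| Server memory | Optimal communication |
|---|---|
| $M\ll n/(\varepsilon^2T)$ | $n/\varepsilon^2$ |
| $1+n/(\varepsilon^2T)\ll M\ll n$ | $\min\{n/\varepsilon^2,\ n\sqrt s/\varepsilon+ns/(M\varepsilon)\}$ |
| $M\gg n$ | $ns$ |

For two servers, the three values are $n/\varepsilon^2$, $n/\varepsilon$ and $n$.

## 2 Related Work

### 2.1 Experts with Limited Communication

The closest works are those of Jia et al. (2024) and Woodruff and Zhou (2026). The protocols of Jia et al. also tolerate adaptive adversaries, whereas ours are for the oblivious setting of their lower bound. Their additional $\Omega(Ts)$ bound requires the coordinator to learn about its own loss in every round, which we do not require.

Kanade et al. (2012) study the case in which a single site observes each loss vector, and they count messages instead of bits. Their algorithm offsets regret in blocked phases with gains in finely synchronized phases. We use the same principle. Huang et al. (2012) track one distributed count with $\tilde O(\sqrt s/\varepsilon)$ communication, and Woodruff and Zhang (2012) develop lower bounds for distributed monitoring. Tracking every expert in this way would require a separate counter for each of them.

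### 2.2 Experts with Limited Memory or Feedback

Shamir (2014) proves an $\Omega(\sqrt{nT/b})$ regret bound when only $b$ bits are extracted from each loss vector. Our first lower bound builds on his information inequality. Srinivas et al. (2022) and Peng and Rubinstein (2023) study a single learner with bounded memory. In our setting, the coordinator has unlimited memory, and no party sees the total loss.

The benefit of comparing two sampled experts appears in bandits with switching costs (Shi et al., 2022) and in learning with queried hints (Bhaskara et al., 2023). We credit the other tools where they are used.

## 3 Preliminaries

Throughout, $n,s,T\ge2$, $\varepsilon\in(0,1]$ and $\Lambda=\lceil\log_2(nsT)\rceil$. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides powers of $\Lambda$, and a *word* is $O(\Lambda)$ bits. The letters $c$ and $C$ denote sufficiently small and sufficiently large absolute constants.

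**Assumption 3.1 (oblivious losses).** The vectors $\ell_{t,j}\ge0$ are fixed before the game, and $\ell_t=\sum_j\ell_{t,j}\in[0,1]^n$.

**Assumption 3.2 (message passing).** After the servers observe their losses in a round, the coordinator may repeatedly choose a server, send it a message and receive a reply. Messages are nonempty bit strings. All parties know $t$ and can read a public random string.

**Assumption 3.3 (bounded memory).** Each server retains at most $M$ bits from one round to the next.

**Definition 3.4 (cost).** A protocol is *$\varepsilon$-accurate* if $\mathbb E[R_T]\le\varepsilon T$ on every loss sequence. Its *cost* is the largest expected number of transmitted bits on any loss sequence. We write $\Gamma^\star(M)$ for the infimum of the costs of $\varepsilon$-accurate protocols with memory $M$.

The sampling methods of Jia et al. (2024) and Woodruff and Zhou (2026) give the following baseline. Appendix B verifies it in our normalization.

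**Lemma 3.5.** If $\varepsilon^2T\ge4\ln n$, then $\Gamma^\star(0)=\tilde O((n+s)/\varepsilon^2)$.

In our two protocols, each server first rounds its losses down to multiples of $1/(sT)$. This adds at most $1$ to the regret, and every counter then fits in a word. To *poll* a sum means to collect its $s$ additive shares.

Both protocols use a one-sided version of Follow-the-Perturbed-Leader (Kalai and Vempala, 2005). It chooses between a *base* with losses $\alpha_t$ and a *challenger* with losses $\beta_t$.

**Algorithm 1: Chase (integer width $W\ge1$)**

1. The servers keep shares of $D_t=\sum_{u\le t}(\alpha_u-\beta_u)$, where $D_0=0$. The coordinator draws $\theta$ uniformly from $[0,W]$.
2. In round $t$, the coordinator follows the challenger if $D_{t-1}>\theta$, and the base otherwise.
3. After learning $D_t$, starting with $t=0$, it polls $D$ again at the end of round $t+\max\{1,\lceil|D_t-\theta|\rceil\}$.

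Define $\phi_W(x)=0$ for $x\le0$ and $\phi_W(x)=\int_0^x\min\{1,u/W\}\,du$ for $x\ge0$. This function is convex and nondecreasing. It satisfies $\phi_W(Wx)=W\phi_1(x)$ and
$$
\min\{x^2,W|x|\}\le2W\phi_W(|x|).\tag{1}
$$

**Lemma 3.6.** Suppose that $\alpha_t,\beta_t\in[0,1]$ do not depend on $\theta$. The polls of Algorithm 1 suffice to carry out step 2. Over $\tau$ rounds, their expected number is at most $4\tau\ln(1+W)/W$, and the expected loss is at most
$$
\sum_{t=1}^\tau\alpha_t-\phi_W(D_\tau)+\frac{\tau}{2W}.
$$

## 4 Main Results

We begin with a protocol for servers whose memory is sublinear in $n$. We then prove lower bounds that match it, and finally show how linear memory improves on it.

### 4.1 Sample-and-Chase

Let $H=\lceil\frac12\log_2s\rceil$. We divide time into blocks of $2^HW$ rounds and halve each block repeatedly. The resulting intervals of length $2^hW$ have *level* $h\in\{0,\dots,H\}$. We also partition the experts into $N$ groups of size at most $\lceil n/N\rceil$.

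Within a block, losses are measured relative to an anchor expert $a$. For an interval $I$, put
$$
L_i(I)=\sum_{t\in I}\ell_t(i),\qquad D_i(I)=L_i(I)-L_a(I).
$$
Reading $L_i(I)$ exactly costs $s$ words, which we can afford only at level $H$. At a level $0<h<H$, each server instead rounds its share to one of the two neighboring multiples of
$$
\gamma_h=W/(2^h\kappa),\qquad \kappa=200\Lambda,
$$
without bias, and reports only nonzero results. The rounding uses independent public coins indexed by the server, the expert and the interval. Let $\tilde L_i(I)$ be the sum of the rounded shares, and let $\tilde D_i(I)=\tilde L_i(I)-\tilde L_a(I)$.

Rounding noise would be too large to leave in the estimator, so we discard small differences:
$$
f_i(I)=\begin{cases}0,&h=0,\\ \tilde D_i(I)\,\mathbf 1\{|\tilde D_i(I)|>W\},&0<h<H,\\ D_i(I),&h=H.\end{cases}
$$
A multilevel telescoping sum (cf. Giles, 2008) removes the resulting bias. If $I$ has halves $I'$ and $I''$, set $Y_i(I)=f_i(I)-f_i(I')-f_i(I'')$. Over the intervals of positive level, these terms add up to the exact difference on the block.

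**Algorithm 2: Sample-and-Chase**

Start with the uniform distribution $p$, and do the following in each block.

1. Draw $a,a'\sim p$ independently and a uniform level $h^\star\in\{0,\dots,H\}$. Announce them to the servers.
2. On each interval of level $h^\star$, run Chase with width $W$, base $a$ and challenger $a'$.
3. For each interval $I$ of positive level, draw an independent uniform group $G_I$ from the public string. The servers count the losses of $G_I\cup\{a\}$ on $I$ and on its halves. The coordinator collects their reports and computes $Y_i(I)$ for $i\in G_I$.
4. At the end of the block, set $\hat g_i=N\sum_I\mathbf 1\{i\in G_I\}Y_i(I)$ and update $p(i)\propto p(i)e^{-\eta\hat g_i}$.

**Theorem 4.1.** Let $N$ be an integer with $2^H\le N\le\varepsilon^2T/(4000\Lambda^2)$, and set
$$
W=\left\lfloor\frac{\varepsilon T}{1320\Lambda^2N}\right\rfloor,\qquad\eta=\frac1{440(H+1)NW}.
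$$
Then Algorithm 2 is $\varepsilon$-accurate, uses $\tilde O(1+n/N)$ bits of memory per server, and has cost $\tilde O\big((n\sqrt s+Ns)/\varepsilon\big)$.

*Remark.* For a constant number of servers and $T\ge n/\varepsilon^2$, polylogarithmic memory already reduces the cost from $\tilde O(n/\varepsilon^2)$ to $\tilde O(n/\varepsilon)$.

### 4.2 Lower Bounds

Our first construction hides one slightly better expert among noisy ones. The losses are constant within each block and are placed on a random server. Finding that server is expensive, so the coordinator can exploit few blocks. At the same time, the server can retain little information about each block.

**Theorem 4.2.** Let $\varepsilon\le c$. If $M\le cn/(\varepsilon^2T)$, then $\Gamma^\star(M)=\Omega(n/(\varepsilon^2\Lambda))$. If $1\le M\le n$, then
$$
\Gamma^\star(M)=\Omega\left(\min\left\{\frac{n}{\varepsilon^2\Lambda},\frac{ns}{M\varepsilon}\right\}\right).
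$$

Our second construction has a fixed random set of *good* experts, all with total loss exactly $1/2$. Every other expert has loss at least $1/2$. The shares of these losses are redrawn in each of about $1/(\varepsilon\sqrt s)$ epochs. In any one epoch, a good expert may become better by about $1/\sqrt s$, and the coordinator has to notice.

Servers that knew the good set could check for this by hashing. We show that servers with sublinear memory must spend $\tilde\Omega(ns)$ bits in every epoch.

**Theorem 4.3.** Let $s\le c/\varepsilon^2$, $n\ge C$ and $\varepsilon T\ge1$. If $M\le cn$, then
$$
\Gamma^\star(M)=\Omega\left(\frac{n\sqrt s}{\varepsilon\Lambda}\right).
$$
Moreover, $\Gamma^\star(M)=\Omega(ns/\Lambda)$ for every $M$.

*Remark.* The memory condition in Theorem 4.3 does not involve $T$, $s$ or $\varepsilon$. The next subsection shows that it cannot be relaxed by more than a polylogarithmic factor.

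### 4.3 An Improved Protocol for Linear Memory

With $\tilde O(n)$ memory, the servers can store their cumulative losses and a separate accuracy for each expert. Experts far behind the leader can then be tracked coarsely. If tracking is still expensive, many experts must have gained ground on some intervals. Chase converts those gains into negative regret, which pays for a restart at a coarser scale.

We approximate cumulative losses, so that transmission errors do not build up in the regularized-leader update. Yang et al. (2026) obtain this property through error feedback. We obtain it from CountSketch (Charikar et al., 2002) and binary decomposition of time (Chan et al., 2011). The base expert is updated by the shrinking dartboard rule of Geulen et al. (2010).

The protocol runs in *phases*, each with its own width $W$. Time and the cumulative losses $L_i(t)$ restart at the beginning of a phase, and epoch $k$ ends at round $kW$. Put $\lambda=100\Lambda$ and
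$$
x_i(k)=\frac{L_i(kW)}W,\qquad F(k)=-\ln\sum_ie^{-x_i(k)},\qquad d_i(k)=\lambda+x_i(k)-F(k).
$$
Each expert has a *scale* $\sigma_i$, known to all parties, which approximates its *depth* $d_i$.

Let $k^-$ be $k$ with its lowest nonzero binary digit removed. The *ancestors* of $k$ are $k,k^-,(k^-)^-,\dots,0$. The servers store their shares of $x$ at the ancestors of the last completed epoch.

**Algorithm 3: Track-and-Chase**

The first phase has width $W_0=\lfloor\varepsilon T/(3\Lambda)\rfloor$. Each phase starts with $\hat x(0)=0$, $\sigma_i=\lceil\lambda+\ln n\rceil$ and a uniform base expert $a_1$.

1. *Play.* Once per phase, draw a uniform challenger and a uniform $h\in\{0,\dots,\Lambda-1\}$. On each successive interval of $2^h$ epochs, run Chase with width $W$ and base losses $\ell_t(a_t)$.
2. *Update the base.* After round $t$, keep $a_t$ with probability $e^{-\ell_t(a_t)/W}$. Otherwise, draw $a_{t+1}$ from $p_{t+1}(i)\propto e^{-L_i(t)/W}$ by the rejection sampler of Appendix A.4, and announce it.
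3. *Track.* After epoch $k$, use Lemma A.1 to estimate $x(k)-x(k^-)$ with tolerances $\sigma_i/(\lambda\Lambda)$. Add the estimate to $\hat x(k^-)$ to obtain $\hat x(k)$.
4. *Rescale.* Compute $\hat d_i=\lambda+\hat x_i(k)-\min_{i'}\hat x_{i'}(k)$ for all $i$. Whenever $\sigma_i\notin[\hat d_i/2,2\hat d_i]$, announce $\sigma_i=\lceil\hat d_i\rceil$ and replace $\hat x_i$ by its exact value at every ancestor of $k$.
5. *Restart.* If steps 3 and 4 have used more than $s\Lambda^{C_1}(k+n+2n\Lambda^2)$ bits in this phase, begin a new phase with width $2W$. Here $C_1$ is the absolute constant in (8).

**Theorem 4.4.** If $\varepsilon^2T\ge18\Lambda$, then Algorithm 3 is $\varepsilon$-accurate, uses $\tilde O(n)$ bits of memory per server, and has cost $\tilde O(ns+s/\varepsilon)$.

## 5 The Memory–Communication Trade-off

Combining the preceding results answers the question posed in the introduction.

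**Theorem 5.1.** There are absolute constants $c,C>0$ such that the following holds. If $2\le s\le c/\varepsilon^2$, $n\ge\max\{s,1/\varepsilon\}$ and $T\ge\Lambda^C\sqrt s/\varepsilon^2$, then
$$
\Gamma^\star(M)=\begin{cases}
\tilde\Theta\left(\dfrac n{\varepsilon^2}\right),&M\le\dfrac{cn}{\varepsilon^2T},\\[3mm]
\tilde\Theta\left(\min\left\{\dfrac n{\varepsilon^2},\ \dfrac{n\sqrt s}\varepsilon+\dfrac{ns}{M\varepsilon}\right\}\right),&\Lambda^C\left(1+\dfrac n{\varepsilon^2T}\right)\le M\le cn,\\[3mm]
\tilde\Theta(ns),&M\ge\Lambda^Cn.
\end{cases}
$$

*Remark.* In the middle range, the optimal cost is $\tilde\Theta(n\sqrt s/\varepsilon)$ for every $M\ge\sqrt s$. This is the geometric mean of the costs in the other two ranges.

*Remark.* The first threshold lies at $n/(\varepsilon^2T)$, a factor $s$ above the term $n/(s\varepsilon^2T)$ in the condition of Jia et al. (2024).

## 6 Conclusion and Future Work

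We characterized the communication needed for distributed experts as a function of server memory. In the parameter range of Theorem 5.1, our bounds match up to polylogarithmic factors, except in polylogarithmic windows around the two thresholds.

Our protocols rely on obliviousness and on the linearity of summation. The corresponding trade-offs for adaptive adversaries and for nonlinear aggregation are not settled here. The case of a single server is also left open, since the construction in Theorem 4.3 needs two.

## A Proof of Theorems

### A.1 Proof of Theorem 4.1

We have $W\ge2/\varepsilon$ and $2^HW\le NW\le T$. For the analysis, pad the last block with zero losses. The padded horizon is at most $2T$.

**Rounding errors.** For an interval of level $0<h<H$, the error $\tilde L_i(I)-L_i(I)$ is a sum of independent centered variables. Each is bounded by $W/\kappa$, and their total variance is at most $\gamma_hL_i(I)\le W^2/\kappa$. Bernstein's inequality gives
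$$
\Pr\big[|\tilde L_i(I)-L_i(I)|>W/4\big]\le2e^{-3\kappa/104}.
$$
These variables are defined whether or not they are reported, and there are at most $4nT$ of them. Hence all errors are at most $W/4$ with probability at least $1-1/T$. The complementary event adds at most $1$ to the expected regret. For the regret analysis, fix rounding coins for which all errors are small. All other randomness is independent of these coins.

Put $e_i(I)=f_i(I)-D_i(I)$. At an intermediate level, $f_i(I)=0$ if $|D_i(I)|\le W/2$, and $|e_i(I)|\le3W/2$ always. At level $0$ we have $|e_i(I)|=|D_i(I)|\le W$, and at level $H$ we have $e_i(I)=0$. Thus, at every level,
$$
|e_i(I)|\le3\min\{|D_i(I)|,W\}.\tag{2}
$$

**The estimator.** Fix a block, its distribution $p$ and its anchor $a$. Write $D_i$ for the difference over the whole block, and define
$$
Q_i=\sum_{I\text{ of positive level}}Y_i(I)^2,\qquad\Psi_i=\sum_{I\text{ of any level}}\phi_W(|D_i(I)|).
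$$
Since $D_i(\cdot)$ is additive, $Y_i(I)=e_i(I)-e_i(I')-e_i(I'')$. Each $e_i(I)$ occurs in at most two such terms. By (1), (2) and $|D_i|\le NW$,
$$
|Y_i(I)|\le9W,\qquad Q_i\le6\sum_Ie_i(I)^2\le108W\Psi_i,\qquad D_i^2\le2NW\Psi_i.\tag{3}
$$

The terms $Y_i(I)$ sum to $D_i$, so $\mathbb E[\hat g_i]=D_i$. The groups are independent, and $\eta N|Y_i(I)|\le1$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we obtain
$$
\mathbb E[e^{-\eta\hat g_i}]\le\prod_I\big(1-\eta Y_i(I)+\eta^2NY_i(I)^2\big)\le\exp(-\eta D_i+\eta^2NQ_i).
$$
There are fewer than $N$ intervals of positive level, so $\eta^2NQ_i\le81(\eta NW)^2\le1/2$. Also $\eta|D_i|\le1/2$. Applying the same inequality again, and then (3), gives
$$
\mathbb E[e^{-\eta\hat g_i}]\le1-\eta D_i+2\eta^2(D_i^2+NQ_i)\le1-\eta D_i+\frac{\eta\Psi_i}{2(H+1)}.\tag{4}
$$

**Regret.** Index the blocks by $b$, and let $i^\star$ be the best expert. The update rule implies
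$$
\sum_b\ln\sum_ip_b(i)e^{-\eta\hat g_{b,i}}\ge-\ln n-\eta\sum_b\hat g_{b,i^\star}.
$$
Apply $\ln y\le y-1$, take expectations and use (4). The loss of the anchor cancels, which leaves
$$
\mathbb E\sum_b\sum_{t\in b}\big(\langle p_b,\ell_t\rangle-\ell_t(i^\star)\big)\le\frac{\ln n}\eta+\sum_b\frac{\mathbb E\langle p_b,\Psi_b\rangle}{2(H+1)}.\tag{5}
$$

The experts $a$ and $a'$ are exchangeable, so $\mathbb E\,\phi_W(-D_{a'}(I))=\frac12\mathbb E\,\phi_W(|D_{a'}(I)|)$. By Lemma 3.6 and the uniform choice of $h^\star$, the expected loss in block $b$ is at most
$$
\mathbb E\sum_{t\in b}\langle p_b,\ell_t\rangle-\frac{\mathbb E\langle p_b,\Psi_b\rangle}{2(H+1)}+\frac{2^HW}{2W}.
$$
Summed over the blocks, the middle term cancels the last term of (5). Including the two rounding contributions,
$$
\mathbb E[R_T]\le440\Lambda^2NW+\frac TW+2\le\frac{\varepsilon T}3+\frac{\varepsilon T}2+2\le\varepsilon T.
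$$

**Memory and cost.** At any time, a server keeps $O(\lceil n/N\rceil)$ counters per level and $O(1)$ further words.

At level $h<H$, the expected number of nonzero rounded shares of one expert is at most $L_i(I)/\gamma_h\le4^h\kappa$. At level $H$, an exact reading takes $s\le4^H$ words. A block has $2^{H-h}$ intervals of level $h$, and each requires $O(1)$ contacts with every server. Chase makes $\tilde O(2^H)$ polls per block in expectation.

A block therefore costs $\tilde O(4^H\lceil n/N\rceil+2^Hs)$ bits in expectation. Multiplying by the $\tilde O(N/(2^H\varepsilon))$ blocks proves the theorem. ∎

### A.2 Proof of Theorem 4.2

In both lower bounds, we may assume that all coins are public. We write $\mathsf H$ and $\mathsf I$ for entropy and mutual information in bits. A transcript can be encoded by listing every bit with its round, server and direction. Hence a transcript with expected length $\Gamma$ has entropy at most $2\Lambda\Gamma+1$.

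Consider an $\varepsilon$-accurate protocol of cost $\Gamma$. Set
$$
K=\min\{T,\lfloor2\Gamma/(s\varepsilon)\rfloor+1\},\qquad\Delta=\lfloor T/K\rfloor,\qquad b=12\varepsilon\le1/4.
$$
Use $K$ blocks of $\Delta$ rounds, followed by zero losses. Throughout block $k$, an independent uniform server $J_k$ receives a fixed vector $X_k\in\{0,1\}^n$, and the other servers receive zero. Under $P_0$, all entries of the $X_k$ are independent fair bits. The law $P_i$ is the same, except that the entries $X_k(i)$ have mean $1/2-b$.

**The better expert must be identified.** Starting from the actual state at the beginning of block $k$, consider a hypothetical run of that block with all losses zero. Let $\hat\imath_t$ be its plays, and let $u$ be the number of distinct servers it contacts. These quantities are independent of $(J_k,X_k)$.

The actual run agrees with the hypothetical one until $J_k$ is contacted. Given the starting state and the public string, this happens with probability $u/s$. The expected number of actual contacts is at least
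$$
\frac1s\left(\frac{u(u+1)}2+(s-u)u\right)\ge\frac u2.
$$
Thus the expected number of blocks in which $J_k$ is contacted is at most $2\Gamma/s$. If $K<T$, this is at most $\varepsilon K$. If $K=T$, then $\hat\imath_t=i_t$ always. In either case, with $t$ ranging over the first $K\Delta$ rounds,
$$
b\sum_tP_i(\hat\imath_t\ne i)\le\varepsilon T+\varepsilon K\Delta\le3\varepsilon K\Delta.
$$
So under $P_i$, the expected fraction of rounds with $\hat\imath_t=i$ is at least $3/4$. Under $P_0$, this fraction averages to $1/n\le1/2$ over $i$.

**Information.** Let $Z_0$ consist of the public string and all the $J_k$. Let $Z_k$ consist of the transcript of block $k$ and the final memory of server $J_k$. Then $Z_{<k}$ determines the state of every party at the start of block $k$. Hence $Z_k$ is a function of $(Z_{<k},X_k)$, and the plays $\hat\imath_t$ are functions of $Z=(Z_0,\dots,Z_K)$. Pinsker's and Jensen's inequalities give
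$$
\frac1n\sum_i\mathrm{KL}(P_0^Z\,\|\,P_i^Z)\ge\frac18.
$$

We bound the left side as in Shamir (2014). Put $m_{k,i}=\mathbb E_0[1-2X_k(i)\mid Z_{\le k}]$. Given $Z_{<k}$, the likelihood ratio of $Z_k$ under $P_i$ relative to $P_0$ is $1+2bm_{k,i}$. We have $\mathbb E_0m_{k,i}=0$, and $-\ln(1+y)\le-y+y^2$ for $|y|\le1/2$. Therefore
$$
\begin{aligned}
\sum_i\mathrm{KL}(P_0^Z\,\|\,P_i^Z)&\le4b^2\sum_{k,i}\mathbb E_0m_{k,i}^2\\
&\le8b^2\sum_{k,i}\mathsf I_0(X_k(i);Z_k\mid Z_{<k})\le8b^2\,\mathsf H_0(Z\mid Z_0).
\end{aligned}
$$
The second inequality is Pinsker's, and the third uses the independence of the entries of $X_k$. We conclude that
$$
KM+2\Lambda\Gamma+1\ge\frac n{9216\,\varepsilon^2}.
$$
The first claim follows from $K\le T$. For $M\le n$, the second follows from $KM\le2\Gamma M/(s\varepsilon)+n$ and $\varepsilon\le c$. ∎

### A.3 Proof of Theorem 4.3

We use the Berry–Esseen theorem in the following form (Shevtsova, 2010). If a sum of independent Bernoulli variables has variance $v^2>0$, then its distribution function is uniformly within $1/v$ of the normal one with the same mean and variance.

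Let $r_0$ be a large absolute constant. Set $r=s-1$ if $s>r_0$, and $r=1$ otherwise, so that $r=\Theta(s)$. We use servers labeled $0,1,\dots,r$ and give zero losses to any others. Set $K=\lfloor c_1/(\varepsilon\sqrt s)\rfloor$, where $c_1\le1$ is an absolute constant fixed below. For small enough $c$, we have $1\le K\le T$. There are $K$ epochs of $\Delta=\lfloor T/K\rfloor$ rounds, followed by zero losses.

**The null distribution.** Each expert is independently *good* with probability $1/4$ and *bad* otherwise, and its type never changes. In each epoch, draw fresh fair bits $X_{ij}$ for $i\in[n]$ and $j\in[r]$. Write $|X_i|=\sum_jX_{ij}$. Put $S_i=|X_i|$ if $i$ is good, and $S_i=0$ otherwise. Throughout the epoch,
$$
\ell_{t,j}(i)=\frac{X_{ij}}{2r}\quad(j\in[r]),\qquad\ell_{t,0}(i)=\frac{r-S_i}{2r}.
$$
The total loss is $\frac12+(|X_i|-S_i)/(2r)$. It equals $1/2$ for good experts and lies in $[1/2,1]$ for bad ones.

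Fix an epoch $k$. From now on, $X$ and $S$ refer to this epoch. Merge the coordinator and all servers outside $[r]$ into a *center*. Give the center all the types, and make the bits of earlier epochs public. The center can then compute every server's memory at the start of epoch $k$.

For $j\in[r]$, let $\Pi_j$ consist of that memory, viewed as a message from the center, and the transcript of server $j$ in epoch $k$. Let $O$ be the expert played in more than half of the rounds of the epoch, or $\bot$ if there is none. Let $\omega$ consist of the public string and the earlier bits. We will prove that, under the null distribution,
$$
\sum_{j=1}^r\mathsf H(\Pi_j\mid\omega)\ge\frac{rn}{4000}.\tag{6}
$$

**Step 1: decomposition over the experts.** We use conditional information cost (Bar-Yossef et al., 2004) with a mode variable as in Braverman et al. (2013). Generate each expert in one of two equally likely modes, with $X_i$ uniform in both.

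- In mode A, the row $X_i$ is revealed and the type is uniform.
- In mode B, the row $X_i$ is hidden and the expert is bad.

This produces the null distribution. Let $Z_i$ consist of the mode and, in mode A, the row $X_i$. Given $(Z,\omega)$, all unrevealed types and bits are independent.

Put $\Theta_i=(Z_{-i},\omega)$ and
$$
\alpha_{ij}=\mathsf I(\Pi_j;\text{type of }i\mid\Theta_i,X_i,\text{$i$ in mode A}),\qquad\beta_{ij}=\mathsf I(\Pi_j;X_{ij}\mid\Theta_i,\text{$i$ in mode B}).
$$
Mutual information is superadditive over independent variables, so $\mathsf H(\Pi_j\mid\omega)\ge\frac12\sum_i(\alpha_{ij}+\beta_{ij})$.

Suppose that (6) fails. Then at least $n/2$ experts satisfy $\frac1r\sum_j(\alpha_{ij}+\beta_{ij})\le10^{-3}$. Also $\sum_i\Pr(O=i\mid i\text{ good})\le4$, so fewer than $32$ of these probabilities exceed $1/8$. Since $n\ge C$, we can fix an expert $i$ with
$$
\frac1r\sum_j(\alpha_{ij}+\beta_{ij})\le10^{-3},\qquad\Pr(O=i\mid i\text{ good})\le\frac18.
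$$

Write $\Theta=\Theta_i$ and $S=S_i$, and let $\nu_0=\mathrm{Bin}(r,1/2)$. Let $P_{\rm good}$ and $P_{\rm bad}$ be the null distribution conditioned on the type of $i$. Let $Q$ be the same as $P_{\rm good}$, except that in epoch $k$ we draw $S\sim\nu_0$ independently of $X_i$, and all later losses are zero.

**Step 2: many bits remain uncertain.** Given $\Theta$ and the data of expert $i$, the parties' remaining inputs are independent. A transcript occurs exactly when every party's input is consistent with its own part of it. Let $y$ denote the type of $i$ together with $S$. Suppressing the dependence on $\Theta$, we can write
$$
\Pr(\Pi=\pi,O=o\mid\Theta,y,X_i=x)=q_0(\pi,o,y)\prod_{j=1}^rq_j(\pi_j,x_j).
$$
Define
$$
\mu_j=\frac{q_j(\Pi_j,1)}{q_j(\Pi_j,0)+q_j(\Pi_j,1)},
$$
which is a function of $(\Theta,\Pi_j)$. Under both $P_{\rm bad}$ and $Q$, the row $X_i$ is uniform and independent of $(\Theta,y)$. Hence, given $V=(\Theta,\Pi,O,S)$, its entries are independent Bernoulli variables with means $\mu_j$.

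Call $j$ *balanced* if $\mu_j\in[1/4,3/4]$. A Bernoulli variable with mean outside this interval has entropy below $5/6$. Thus $P_{\rm bad}(j\text{ unbalanced})\le6\beta_{ij}$.

By Pinsker's inequality, the laws of $(\Theta,\Pi_j)$ under $P_{\rm good}$ and $P_{\rm bad}$ are within total variation distance $\sqrt{2\alpha_{ij}}$. So under $P_{\rm good}$, the expected fraction of unbalanced servers is at most $0.006+\sqrt{0.002}<1/16$. Let $E_1$ be the event that at least $r/2$ servers are balanced. Markov's inequality gives $P_{\rm good}(E_1)\ge7/8$.

**Step 3: change of measure.** Let $\nu$ be the law of a sum of independent Bernoulli variables with means $\mu_1,\dots,\mu_r$. Summing the factorization over $x$ shows that the laws of $V$ satisfy
$$
\frac{dP_{\rm good}}{dQ}(V)=\frac{\nu(S)}{\nu_0(S)}.\tag{7}
$$
We claim that $Q(S-|X_i|\ge\sqrt r,\ O\ne i)\ge\beta_0$ for an absolute constant $\beta_0>0$.

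Suppose first that $r=1$. The event $E_1\cap\{S=1\}\cap\{O\ne i\}$ has $P_{\rm good}$-probability at least $1/4$. On this event, $\nu_0(1)\nu(0)/\nu(1)\ge1/6$. By (7), the probability in the claim is at least $1/24$.

Now suppose that $r\ge r_0$. On $E_1$, the law $\nu$ has variance $v^2\ge3r/32$. By Berry–Esseen, each of its atoms has mass at most $2/v\le7/\sqrt r$. Define
$$
\mathcal S=\{z\in\mathbb Z:|z-r/2|\le2\sqrt r,\ \nu_0(z)\ge1/(80\sqrt r)\}.
$$
Chebyshev's inequality and a count of the integers in the interval give $\nu_0(\mathcal S)\ge7/8$. So the event $E_2=E_1\cap\{S\in\mathcal S\}\cap\{O\ne i\}$ has $P_{\rm good}$-probability at least $5/8$. The ratio (7) is at most $560$ on $E_2$, and hence $Q(E_2)\ge1/900$.

Under $Q$, the variable $\mu=\sum_j\mu_j=\mathbb E_Q[\,|X_i|\mid V]$ has mean $r/2$ and variance at most $r/4$. By Chebyshev's inequality, $E_3=E_2\cap\{\mu\le r/2+22\sqrt r\}$ has $Q$-probability at least $1/1800$. On $E_3$,
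$$
S-\sqrt r\ge\mu-25\sqrt r\ge\mu-82v.
$$
Let $\Phi$ be the standard normal distribution function. For large enough $r_0$, Berry–Esseen gives, on $E_3$,
$$
Q(|X_i|\le S-\sqrt r\mid V)\ge\Phi(-82)-1/v\ge\Phi(-82)/2.
$$
This proves the claim.

**Step 4: contradiction.** Consider any loss sequence from $Q$ with $S-|X_i|\ge\sqrt r$. Expert $i$ has the smallest loss in every round, so $R_T\ge0$. In epoch $k$, it beats every other expert by at least $1/(2\sqrt r)$. Therefore $O\ne i$ implies $R_T\ge\Delta/(4\sqrt r)$. Applying Markov's inequality to each such sequence gives
$$
\beta_0\le\frac{4\sqrt r\,\varepsilon T}\Delta\le8\varepsilon K\sqrt r\le8c_1.
$$
This is false for $c_1=\beta_0/9$, so (6) holds.

Finally, let $\Gamma_k$ be the expected communication in epoch $k$ under the null distribution. By (6),
$$
r(M+1)+2\Lambda\Gamma_k\ge rn/4000.
$$
If $M\le cn$, summing over the $K=\Omega(1/(\varepsilon\sqrt s))$ epochs proves the first claim. For $k=1$, the initial memories are determined by $\omega$, so the inequality holds without $M$. This proves the second claim. ∎

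### A.4 Proof of Theorem 4.4

We need two lemmas, both proved in Appendix B. A *dyadic interval* has the form $(q2^h,(q+1)2^h]$.

**Lemma A.1.** Suppose the servers hold additive shares of $u\in[0,T]^n$, with word-sized entries over a common denominator. Suppose all parties know tolerances $a_i$ between $1/\mathrm{poly}(nsT)$ and $\mathrm{poly}(nsT)$. Put
$$
\Xi=\min_{v\in[0,T]}\sum_i\min\{1,(u_i-v)^2/a_i^2\}.
$$
There is a protocol that always uses $\tilde O(sn)$ bits. With probability at least $1-(nsT)^{-3}$, it uses $\tilde O(s(1+\Xi))$ bits and returns $\hat u$ with $|\hat u_i-u_i|\le a_i$ for all $i$.

**Lemma A.2.** Let $K\le T$ and $d(0),\dots,d(K)\ge1$. Suppose that $z=\ln d$ takes values in an interval of length $\Lambda$. Put
$$
U=\sum_{\text{dyadic }(k,k']\subseteq(0,K]}\phi_1\big(d(k)-d(k')\big).
$$
Then every family of disjoint intervals $(k,k']\subseteq(0,K]$ satisfies $\sum(z(k')-z(k))^2=O(\Lambda^3(1+U))$.

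Steps 3–5 depend only on the losses and the coins used in Lemma A.1. Fix these coins so that every call succeeds; we treat failures at the end. The phase boundaries are then deterministic. Consider one phase.

**Accuracy of tracking.** The increments of $x_i$ and $F$ over an epoch lie in $[0,1]$. Hence
$$
|d_i(k)-d_i(k-1)|\le1,\qquad\lambda\le d_i(k)\le\lambda+\ln n+T.
$$
We show by induction that two properties hold after step 4 of epoch $k$.

- The scales satisfy $d_i(k)/3\le\sigma_i\le3d_i(k)$.
- At each ancestor $k'$ of $k$, the error of $\hat x_i(k')$ is at most $\sigma_i/(\lambda\Lambda)$ times the number of nonzero binary digits of $k'$.

Both hold at $k=0$. For $k\ge1$, the number $k^-$ is an ancestor of $k-1$, so step 3 preserves the second property. Before rescaling, we therefore have
$$
d_i(k)/4\le\sigma_i\le4d_i(k),\qquad|\hat x_i(k)-x_i(k)|\le\sigma_i/\lambda\le4d_i(k)/\lambda.
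$$
Every expert satisfies $\hat x_i-F\ge d_i-\lambda-4d_i/\lambda\ge-4$. The leader has $d_i\le\lambda+\ln n\le1.01\lambda$, and so it satisfies $\hat x_i-F\le\lambda/100+4.04$. It follows that, for all $i$,
$$
|\hat d_i-d_i|\le4d_i/\lambda+\lambda/100+4.04\le d_i/10.
$$
An unchanged scale therefore lies in $[0.45d_i,2.2d_i]$. A changed scale lies in $[0.9d_i,1.11d_i]$, and its errors are reset to zero. This completes the induction.

These intervals also show that a scale changes only after $d_i$ has changed by a factor of at least $1.6$ since the scale was last set.

**Cost of tracking.** Consider the first $K$ epochs of the phase. Let $z_i=\ln d_i$, and let $U_i$ be the sum in Lemma A.2 for $d_i$. By that lemma and the preceding observation, expert $i$ is rescaled $\tilde O(1+U_i)$ times. Each rescaling costs $\tilde O(s)$ bits.

For the call to Lemma A.1 in epoch $k$, choose $v=F(k)-F(k^-)$. Then $u_i-v=d_i(k)-d_i(k^-)$, and $a_i\ge d_i(k)/(4\lambda\Lambda)$. Since $\min\{1,|1-e^y|\}\le2|y|$,
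$$
\Xi\le64\lambda^2\Lambda^2\sum_i\big(z_i(k)-z_i(k^-)\big)^2.
$$
The intervals $(k^-,k]$ have at most $\Lambda$ different lengths, and those of equal length are disjoint. Applying Lemma A.2 again, the cost of steps 3 and 4 through epoch $K$ is at most
$$
s\Lambda^{C_1}\Big(K+n+\sum_iU_i\Big)\tag{8}
$$
for an absolute constant $C_1$. In particular, a phase that ends with a restart has $\sum_iU_i>2n\Lambda^2$.

**The base expert.** Put $\zeta_t=\sum_ip_t(i)e^{-\ell_t(i)/W}$. If $a_t\sim p_t$, then
$$
\Pr(a_{t+1}=i)=\zeta_tp_{t+1}(i)+(1-\zeta_t)p_{t+1}(i)=p_{t+1}(i).
$$
Thus $a_t\sim p_t$ for all $t$. To decide whether to keep $a_t$, the coordinator draws a uniform number in $[0,1]$. It needs to poll $\ell_t(a_t)$ only if this number exceeds $e^{-1/W}$, which has probability at most $1/W$.

To resample during epoch $k+1$, it proposes $i$ with probability proportional to
$$
w_i=\exp(-\hat x_i(k)+\sigma_i/\lambda)\ge e^{-L_i(t)/W}.
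$$
It polls $L_i(t)$ and accepts with probability $e^{-L_i(t)/W}/w_i$. After $n$ rejections, it polls the whole vector and samples directly. The output has law exactly $p_{t+1}$.

The numbers $\rho_i=e^{\lambda-d_i(k)}$ sum to one, and $2\sigma_i/\lambda\le6d_i(k)/\lambda$. Hence
$$
\frac{\sum_iw_i}{\sum_ie^{-x_i(k)}}\le e^6\sum_i\rho_i^{1-6/\lambda}\le e^6n^{6/\lambda}\le e^7.
$$
Since $L_i(t)/W\le x_i(k)+1$, each proposal is accepted with probability at least $e^{-8}$. A resampling therefore costs $\tilde O(s)$ bits in expectation.

**Regret.** Let the phase have $\tau$ rounds and $K$ complete epochs. The exponential weights bound (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2) states that
$$
\sum_{t\le\tau}\langle p_t,\ell_t\rangle\le\min_iL_i(\tau)+W\ln n+\frac\tau{8W}.
$$
Let $I$ be the set of rounds in a dyadic interval of epochs $(k,k']$. Jensen's inequality gives $\sum_{t\in I}\langle p_t,\ell_t\rangle\ge W(F(k')-F(k))$. As $\phi_W$ is convex and nondecreasing, every challenger $i$ satisfies
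$$
\mathbb E\,\phi_W\Big(\sum_{t\in I}(\ell_t(a_t)-\ell_t(i))\Big)\ge W\phi_1\big(d_i(k)-d_i(k')\big).
$$

The base expert is independent of the randomness in step 1. Apply Lemma 3.6, average over the challenger and the level, and drop the nonnegative $\phi_W$ term of any unfinished interval. The expected regret of the phase is at most
$$
W\Lambda+\frac\tau W-\frac W{n\Lambda}\sum_iU_i.
$$
For a phase that ends with a restart, this is at most $-W\Lambda+\tau/W$. If the phases have widths $W_0,2W_0,\dots,2^fW_0$, the total is at most
$$
W_0\Lambda\Big(2^f-\sum_{q<f}2^q\Big)+\frac T{W_0}=W_0\Lambda+\frac T{W_0}\le\frac{2\varepsilon T}3.
$$

**Memory, cost and failures.** There are at most $\Lambda$ phases, since a restart requires $W\le T$. One epoch of tracking costs at most $\tilde O(sn)$. So step 5 limits the tracking cost of a phase to $\tilde O(s(n+T/W))$. Steps 1 and 2 cost $\tilde O(s(1+T/W))$ in expectation. The total is $\tilde O(ns+s/\varepsilon)$.

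A server stores $O(\Lambda)$ vectors of counters, the scales and $O(1)$ further words. We clip scales to $[1,4(\lambda+T)]$ and acceptance probabilities to $[0,1]$, which has no effect when all sketches succeed. The memory is then always $\tilde O(n)$, and the communication is always $\tilde O(snT)$.

Some sketch fails with probability at most $T(nsT)^{-3}$. This adds $\tilde O(1)$ to the cost and at most $1$ to the expected regret. Including the rounding of the losses, $\mathbb E[R_T]\le2\varepsilon T/3+2\le\varepsilon T$. ∎

### A.5 Proof of Theorem 5.1

For small enough $c$, the hypotheses make $\varepsilon$ small enough and $n\ge1/\varepsilon$ large enough for Theorems 4.2 and 4.3.

The first case follows from Lemma 3.5, Theorem 4.2 and $s\le n$. The third follows from Theorems 4.3 and 4.4 and $1/\varepsilon\le n$.

In the middle case, $n\sqrt s/\varepsilon\le n/\varepsilon^2$, so Theorems 4.2 and 4.3 together give the lower bound. For the upper bound, choose $C'$ so that the memory in Theorem 4.1 is at most $\frac12\Lambda^{C'}(1+n/N)$, and set
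$$
N=\max\{2^H,\lceil n\Lambda^{C'}/M\rceil\}.
$$
For large enough $C$, this $N$ is admissible and the memory is at most $M$. Since $s^{3/2}\le n\sqrt s$, the cost is $\tilde O(n\sqrt s/\varepsilon+ns/(M\varepsilon))$. Lemma 3.5 supplies the other term of the minimum. ∎

## B Proof of Supporting Lemmas

### B.1 Proof of Lemma 3.5

Sample each round independently with probability $q=4\ln n/(\varepsilon^2T)$. In a sampled round, contact all servers, and let server $j$ report each expert $i$ independently with probability $\ell_{t,j}(i)$. Estimate $\ell_t(i)$ by the number of reports divided by $q$.

This estimate is nonnegative and unbiased, and its second moment is at most $2/q$. Using $e^{-y}\le1-y+y^2/2$ for $y\ge0$, exponential weights with rate $\eta$ has expected regret at most $(\ln n)/\eta+\eta T/q$. The best choice of $\eta$ makes this equal to $\varepsilon T$. The expected cost is $\tilde O(qT(n+s))$. ∎

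### B.2 Proof of Lemma 3.6

The challenger is followed in round $t$ with probability $\phi_W'(D_{t-1})$. The derivative $\phi_W'$ is $1/W$-Lipschitz, so
$$
\phi_W(D_t)-\phi_W(D_{t-1})\le\phi_W'(D_{t-1})(\alpha_t-\beta_t)+\frac1{2W}.
$$
Summing over $t$ proves the loss bound.

Suppose that $D_t$ has just been learned, and put $g=\max\{1,\lceil|D_t-\theta|\rceil\}$. Since $D$ moves by at most $1$ per round, the comparison of $D_u$ with $\theta$ is unchanged for $t\le u<t+g$. So the polls suffice.

For these $g$ values of $u$, we also have $1+|D_u-\theta|\le2g$. The number of polls is therefore at most $2\sum_{u<\tau}(1+|D_u-\theta|)^{-1}$. Each summand has expectation at most $2\ln(1+W)/W$. ∎

### B.3 Proof of Lemma A.1

Round each $a_i$ down to a power of two, so that the sums below fit in words. Let $v$ range over the multiples of $\min_ia_i/n$ in $[0,T]$. Put
$$
z_i^v=(u_i-v)/a_i,\qquad\Xi_v=\sum_i\min\{1,(z_i^v)^2\}.
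$$
This grid has polynomial size, and one of its points satisfies $\Xi_v\le8\Xi+2$.

Try $B=1,2,4,\dots$ in turn. If $B\ge n$, poll $u$ exactly and stop. Otherwise, take $m=\Theta(\Lambda)$ independent repetitions, with $m$ divisible by $3$. Each uses a uniformly random map $g:[n]\to[B]$ and independent uniform signs $\xi_i$. Poll the $B$ bucket sums of $\xi_iu_i/a_i$. By linearity, the coordinator can compute
$$
Z_i^v=\xi_i\sum_{i':g(i')=g(i)}\xi_{i'}z_{i'}^v
$$
for every $i$ and $v$. Discard the lowest and highest thirds of the $m$ values of $Z_i^v$, and let $J_i^v$ be the interval spanned by the rest.

Stop if, for some $v$, all the $J_i^v$ have length at most $1$. In that case, return $\hat u_i=v+a_i\hat z_i$ for any $\hat z_i\in J_i^v$.

The error $Z_i^v-z_i^v$ is symmetric. Hoeffding's inequality gives $z_i^v\in J_i^v$ except with probability $2e^{-m/18}$. When all these inclusions hold, any output is correct.

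To bound the stopping time, use a union bound for collisions with coordinates of magnitude above $1$, and Chebyshev's inequality for the other coordinates. This gives
$$
\Pr[|Z_i^v-z_i^v|>1/2]\le4\Xi_v/B.
$$
If $B\ge24\Xi_v$, then $J_i^v$ has length at most $1$ except with probability $e^{-m/18}$. A union bound over $i$, $v$ and $B$ gives the stated success probability. Each attempt costs $\tilde O(sB)$ bits, and summing over the attempts proves both cost bounds. ∎

### B.4 Proof of Lemma A.2

For an interval $(k,k']$, call $(z(k)-z(k'))_+$ its *drop* and $(z(k')-z(k))_+$ its *rise*. Put $x=(d(k)-d(k'))_+$. The drop is at most $\min\{x,\Lambda\}$, so by (1) its square is at most $2\Lambda\phi_1(x)$.

Every interval splits into at most $2\Lambda$ dyadic intervals, and drops are subadditive. By Cauchy–Schwarz, the squared drops of any disjoint family sum to at most $A=4\Lambda^2U$.

Now suppose that $q\ge1$ disjoint intervals each have rise at least $\delta$, where $0<\delta\le\Lambda$. Since $z$ has range at most $\Lambda$, the gaps between them have total drop at least $q\delta-\Lambda$. Applying $y\le\delta/2+y^2/(2\delta)$ to each of these drops gives
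$$
q\delta-\Lambda\le\frac{q\delta}2+\frac A{2\delta},\qquad\text{so}\qquad q\delta^2\le A+2\Lambda^2.
$$
The rises in $[\delta,2\delta)$ thus contribute at most $4(A+2\Lambda^2)$ to the sum of squares. The range $[1/T,\Lambda]$ is covered by $O(\Lambda)$ such classes, and rises below $1/T$ contribute at most $1$ in total. Adding the drops gives $O(\Lambda^3(1+U))$. ∎
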